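# The detection boundary for convex departures from the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indicative operator of Shi, Liu, Sun, Li and Kong uses residual-weighted second moments to decide whether a functional linear model is misspecified. Such moments miss some departures entirely. We ask how well they capture convex departures, and how small a convex departure any test can detect. We assume a fully observed Gaussian predictor with covariance eigenvalues of order $\nu^{-2k}$, $k>1/2$, and a convex Lipschitz regression functional. The rank of the operator then equals the indicative dimension, and we find the exact order at which the operator controls the departure. The minimax detection boundary in $L^p$ is $n^{-k/(2k+1)}$ for $1\le p\le 1+1/(2k)$, and $n^{-1/(2p)}(\log n)^{-(2k+1/2)(1-1/p)}$ for every larger finite $p$. In particular, it is $n^{-1/4}(\log n)^{-k-1/4}$ in $L^2$. One statistic, with a chi-squared null limit, attains the boundary for all $p$. It uses the exponent $k$, but not the covariance operator, the slope or the error law. Without convexity, no polynomial rate is attainable under the same assumptions.

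## 1 Introduction

The functional linear model (FLM) relates a scalar response $Y$ to a random curve $X$ through
$$
Y=b+\int_0^1X(t)\beta(t)\,dt+\eta,\qquad E(\eta\mid X)=0. \tag{1}
$$
Optimal rates are known for estimation and prediction in this model [1, 2], and for testing that the slope vanishes [3]. Tests of the model itself have been built from projected empirical processes [4, 5].

Shi et al. [6] adapt the hybrid test of [7] to functional data. Their test switches between two statistics according to the estimated rank of the *indicative operator*
$$
M^{cc}=E(\epsilon X)\otimes E(\epsilon X)+HH,\qquad H=E(\epsilon\,X\otimes X),
$$
where $\epsilon$ is the residual of the best linear fit. The operator $H$ is a functional form of the residual principal Hessian matrix [8]. Their local power analysis concerns a departure of fixed shape, for which they report the critical order $n^{-k/(2k+1)}$.

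The operator cannot detect every departure. For a centered Gaussian predictor it vanishes whenever $E(Y\mid X)$ is odd, as with $\sin\langle X,\theta\rangle$. On the other hand, three of the nine simulation scenarios in [6] use a multiple of $\|X\|$ as the departure. This functional involves infinitely many directions, but it is convex. This suggests two questions. How far from linear can a convex regression functional be when its indicative operator is small? Can any test do better than this operator? We therefore study the model $Y=G(X)+\eta$ and test
$$
H_0:\ G\text{ is affine}\qquad\text{against}\qquad H_1:\ G\text{ is convex and not affine}.
$$

Convex alternatives have been studied in finite dimensions. Sen and Meyer [9] give a consistent likelihood ratio test of linearity against convexity or concavity. Wei, Wainwright and Guntuboyina [10] find the testing radius of likelihood ratio tests for cones in the Gaussian sequence model. Ghosh et al. [11] use first and second moments to recover the span of the slopes in max-affine regression. Testing convexity as the null hypothesis is a different problem; see [12].

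The closest work in method is that of De, Nadimpalli and Servedio [13, 14]. They distinguish a standard normal law from its truncation to a convex set, using the mean squared length of the observations, and they obtain a lower bound from randomly rotated slabs. Our case $p=1$ is a regression counterpart of their result. To our knowledge, the detection boundary for convex departures with a functional predictor has not been determined before.

We assume a fully observed Gaussian predictor with eigenvalues of order $\nu^{-2k}$, $k>1/2$, and a Lipschitz $G$. Our contributions are as follows.

1. For convex $G$, the rank of $M^{cc}$ equals the indicative dimension. We determine the largest $L^p$ departure that is compatible with a small operator, up to constants.
2. We find the minimax detection boundary for convex $G$ for every $1\le p<\infty$, including its logarithmic factor. The boundary changes form at $p=1+1/(2k)$.
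3. For known $k$, we attain the boundary by one weighted sum of residuals with a $\chi_1^2$ null limit. The weight is a sum of exponentials of ridge leverages. For $p>1+1/(2k)$, it detects departures that all quadratic weights miss.

The upper bounds combine a dilation inequality of Landau and Shepp [15] with a recursion over levels, in the manner of Burkholder and Gundy [16]. The lower bounds use random polytopes, as in Nazarov [17], and the mixture method described in [18].

Section 2 gives the assumptions, the main inequality and the test. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $Y=G(X)+\eta$. Slopes belong to a separable Hilbert space $\mathcal H$ that is continuously embedded in $L^2[0,1]$, such as $L^2[0,1]$ itself or a Sobolev space. We identify a curve with its representer in $\mathcal H$, so that $\langle X,\beta\rangle=\int X\beta$ is the inner product of $\mathcal H$. Operators act on $\mathcal H$, and $\|\cdot\|$ is its norm. For a random variable $U$ we write $\|U\|_p=(E|U|^p)^{1/p}$.

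Fix $k>1/2$ and $0<c_0\le1/4$. We use three assumptions.

**A1:** $X$ is centered Gaussian. Its covariance operator $C$ is injective, with orthonormal eigenfunctions $e_\nu$ and nonincreasing eigenvalues $c_0\nu^{-2k}\le\mu_\nu\le\nu^{-2k}$.

**A2:** $E(\eta\mid X)=0$, $E(\eta^2\mid X)\ge c_0$ and $E(\eta^4\mid X)\le1/c_0$.

**A3:** $G$ is convex and $|G(x)-G(x')|\le\|x-x'\|$.

The constants equal to one in A1 and A3 fix the units of $X$ and $Y$. A2 allows unknown heteroscedasticity. A3 says that $G$ is a supremum of functionals $b+\langle x,\beta\rangle$ with $\|\beta\|\le1$, and $H_0$ says that one such functional suffices. The scores $\xi_\nu=\langle X,e_\nu\rangle/\sqrt{\mu_\nu}$ are independent standard normal variables. Unless otherwise stated, the constants in $\lesssim$ and $\asymp$ depend only on $k$, $c_0$ and $p$.

### 2.1 Indicative dimension

Let $\Pi$ be the orthogonal projection onto the closed span of $1,\xi_1,\xi_2,\dots$. The residual and the *departure* are
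$$
\epsilon=Y-\Pi Y,\qquad \Delta=E(\epsilon\mid X)=G(X)-\Pi G(X).
$$
Since $E(\epsilon X)=0$, we have $M^{cc}=HH$. The indicative dimension $q$ is the least number of indices $\langle X,\theta_i\rangle$, $\theta_i\in\mathcal H$, of which $\Delta$ is a function. We set $q=\infty$ if no finite number suffices.

**Lemma 2.1.** *Under A1–A3, $H$ is positive semidefinite and $\operatorname{rank}M^{cc}=q$.*

Thus the rank condition that is assumed in Lemma 2.1 of [6] is automatic in this setting. We measure the size of the operator by its standardized partial traces:
$$
\tau_d=\sum_{\nu\le d}\frac{\langle He_\nu,e_\nu\rangle}{\mu_\nu}=\operatorname{Cov}\Big\{G(X),\sum_{\nu\le d}\xi_\nu^2\Big\},\qquad \tau(G)=\sup_{d\ge1}\frac{\tau_d}{\sqrt d}.
$$
The factor $\sqrt d$ is the order of the standard deviation of $\sum_{\nu\le d}\xi_\nu^2$.

### 2.2 A multiscale inequality

Let $X^{d,\gamma}$ be obtained from $X$ by multiplying its first $d$ scores by $(1-\gamma)^{-1/2}$, where $0<\gamma\le 1/2$. Put
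$$
\Gamma(d,\gamma)=EG(X^{d,\gamma})-EG(X).
$$
This gap is nonnegative by Jensen's inequality, and $\Gamma(0,\gamma)=0$. The law of $X^{d,\gamma}$ has density proportional to $\exp(\gamma\sum_{\nu\le d}\xi_\nu^2/2)$ with respect to that of $X$. Hence
$$
\Gamma(d,\gamma)/\gamma\to\tau_d/2\qquad\text{as }\gamma\to0. \tag{2}
$$

For a resolution $0<r\le1/2$ and $j\ge1$, define
$$
\lambda_j=j4^jr^2,\qquad d_j=\#\{\nu:\mu_\nu>\lambda_j\},\qquad J=\max\{j:\lambda_j\le1\}. \tag{3}
$$
The next inequality underlies all of our upper bounds.

**Lemma 2.2.** *Assume A1 and A3. Let $1<p<\infty$, $K\ge1$ and $\gamma_1,\dots,\gamma_J\in(0,1/2]$. If $\Gamma(d_1,\gamma_1)\le K\gamma_1r$, then*
$$
\|\Delta\|_p^p\le c(p,K)\Big\{r^p+\sum_{j=1}^J(2^jr)^{p-1}\,\frac{\Gamma(d_j,\gamma_j)}{\exp(c_*j\gamma_j)-1}\Big\}, \tag{4}
$$
*where $c_*>0$ is an absolute constant and $c(p,K)$ depends only on $p$ and $K$.*

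### 2.3 Test statistic

Take $r=r_n=n^{-k/(2k+1)}$ in (3), and put
$$
\gamma_j=\frac{\lambda_j^{1/(4k)}}{100},\qquad x_j=j\lambda_j^{1/(4k)},\qquad b_j=j^{-1-1/(4k)}+(1+|\log x_j|)^{-2}.
$$
Split the sample into two halves. On the first half, let $\widehat C$ be the average of $X_i\otimes X_i$, and let $\hat\beta$ be any slope estimator with $\|\hat\beta\|\le1$. Define the ridge leverages
$$
h_j(x)=\langle x,(\widehat C+\lambda_j)^{-1}x\rangle ,
$$
and let $\bar h_j$ be the average of $h_j(X_i)$ over the first half. The weight function is
$$
w=\sum_{j=1}^Jb_jw_j,\qquad w_j(x)=\exp\big[2\gamma_j\{h_j(x)-\bar h_j\}\big].
$$
On the second half, put $\hat\epsilon_i=Y_i-\langle X_i,\hat\beta\rangle$ and $U_i=(\hat\epsilon_i-\bar\epsilon)\{w(X_i)-\bar w\}$, where $\bar\epsilon$ and $\bar w$ are averages over that half. The test statistic is
$$
T_n=\Big(\sum_iU_i\Big)^2\Big/\sum_iU_i^2 .
$$

*Remark 1.* $T_n$ is a studentized form of the moment statistic $V_0^2$ in [6], with a particular weight. Weighting by $w_j$ inflates the variances of the leading scores. The covariance between the residual and $w_j$ is therefore at least a constant multiple of the gap $\Gamma(d_j,\gamma_j)$ in (4).

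## 3 Asymptotic Properties

Put $p_*=1+1/(2k)$, so that $1<p_*<2$, and define
$$
\rho_{n,p}=\begin{cases}n^{-k/(2k+1)},&1\le p\le p_*,\\[2pt] n^{-1/(2p)}(\log n)^{-(2k+1/2)(1-1/p)},&p_*<p<\infty.\end{cases}
$$

### 3.1 Indicative operator

The first theorem makes Lemma 2.1 quantitative.

**Theorem 3.1.** *Assume A1. As $\delta\to0$,*
$$
\sup\{\|\Delta\|_p:\ G\text{ satisfies A3},\ \tau(G)\le\delta\}\asymp
\begin{cases}\delta^{2k/(2k+1)},&1\le p\le p_*,\\[2pt]
\delta^{1/p}\{\log(1/\delta)\}^{-(p+1)/(2p)},&p_*<p<\infty.\end{cases}
$$

At the sampling precision $\delta=n^{-1/2}$, this order equals $\rho_{n,p}$ for $p\le p_*$. For $p>p_*$ it exceeds $\rho_{n,p}$ by a power of $\log n$, because $(4k+1)(p-1)>p+1$ exactly when $p>p_*$.

*Remark 2.* The logarithmic loss applies to every quadratic weight. In the extremal example for $p>p_*$, the projection of $\Delta$ onto polynomials of degree at most two is $\tau_1(\xi_1^2-1)/2$, with $\tau_1\le\delta$. Hence $|E\{\epsilon f(X)\}|\le\delta\operatorname{sd}f(X)$ for every such polynomial $f$. If $\sqrt n\,\delta\to0$ slowly enough, all these moments are negligible relative to their sampling errors, while $\|\Delta\|_p/\rho_{n,p}\to\infty$.

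### 3.2 Test statistic

**Theorem 3.2.** *Consider any sequence of models satisfying A1–A3 with fixed $k$ and $c_0$.*

1. *Under $H_0$, $T_n$ converges in distribution to $\chi_1^2$.*
2. *If $\|\Delta\|_p/\rho_{n,p}\to\infty$ for some fixed $1\le p<\infty$, then $T_n\to\infty$ in probability.*

The models may change with $n$, so both conclusions are uniform. No bound on $q$ is needed. Changing the sign of $Y$ shows that part 2 also holds for concave $G$.

### 3.3 Detection boundary

The last theorem shows that $\rho_{n,p}$ cannot be improved, even if the covariance and the error law are known. It also shows that convexity cannot simply be dropped. We write $E_G\varphi$ for the rejection probability of a test $\varphi$ when the regression functional is $G$ and the errors are standard normal and independent of $X$.

**Theorem 3.3.** *Fix a covariance operator satisfying A1.*

1. *Let $1\le p<\infty$ and $\alpha>0$. There is $c>0$ such that, for all large $n$ and every test $\varphi$,*
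$$
\inf\{E_G\varphi:\ G\text{ satisfies A3},\ \|\Delta\|_p\ge c\rho_{n,p}\}\le E_0\varphi+\alpha .
$$
*The infimum may be restricted to $q=1$ if $p\le p_*$, and to $q\le\lceil\log^2n\rceil$ if $p>p_*$.*
2. *Let $s>0$, and let the tests $\varphi_n$ have level $\alpha+o(1)$ uniformly over the null models satisfying A2 and A3. Then*
$$
\inf\{E_G\varphi_n:\ G\text{ is 1-Lipschitz},\ \|\Delta\|_1\ge n^{-s}\}\le\alpha+o(1).
$$

Theorems 3.2 and 3.3 identify $\rho_{n,p}$ as the minimax detection boundary. The two regimes come from different alternatives. For $p\le p_*$, a single weak kink is hidden among about $n^{1/(2k+1)}$ coordinates. For $p>p_*$, the regression functional is zero except outside a random polytope in about $\log^2n$ coordinates. The exceptional set has probability $n^{-1/2+o(1)}$.

*Remark 3.* The rate $n^{-1/4}$ is familiar when the error variance is known, since the residual sum of squares can then be compared with it [19]. That comparison is unavailable under A2. Part 2 of Theorem 3.3 shows that the polynomial rate here is due to convexity.

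## 4 Examples

Take $\mathcal H=L^2[0,1]$. Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process satisfy A1 with $k=1$, after rescaling if necessary. The boundary is $n^{-1/3}$ for $p\le3/2$ and $n^{-1/4}(\log n)^{-5/4}$ for $p=2$. The functional $\|X\|$ used in [6] satisfies A3. It is not affine along any line, so the proof of Lemma 2.1 gives $q=\infty$.

Now let $\mathcal H$ be the Sobolev space of order $m$, and let the covariance function satisfy the Sacks–Ylvisaker conditions of order $s$. Then $k=m+s+1$, as in [1, 6]. Thus the order $n^{-k/(2k+1)}$, which arises in [6] from the slope estimator, is the exact uniform boundary for convex departures when $p\le p_*$. For Brownian motion and $m=2$, the boundary is $n^{-3/7}$ for $p\le7/6$ and $n^{-1/4}(\log n)^{-13/4}$ for $p=2$. In $L^2$, smoother slopes improve only the logarithmic factor.

## 5 Discussion

For Gaussian curves and convex Lipschitz departures, the indicative operator recovers the indicative dimension and gives the optimal power of $n$ in every $L^p$ with $1\le p<\infty$. Exponentiating the leverages also gives the optimal logarithm.

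Three restrictions remain. First, the proofs use Gaussian dilation and isoperimetry, so they do not cover other predictor laws. Second, the curves are fully observed. Third, the test uses $k$, and we have not determined the cost of adapting to it. The results are asymptotic. The numerical constants in $w$ were chosen for the proofs, and we make no claim about finite-sample performance.

## Appendix: Proofs

### A.1 Gaussian preliminaries

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $Z$ denote a standard normal variable or vector. We use two published results.

**Isoperimetry** [20]. If $A\subset\mathbb R^d$ is closed and $P(Z\notin A)=\bar\Phi(t)$, then $P\{\operatorname{dist}(Z,A)>s\}\le\bar\Phi(t+s)$ for $s\ge0$. Consequently, an $L$-Lipschitz function $f$ of independent standard normal variables satisfies $\|f-Ef\|_p\lesssim L$, whatever the dimension.

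**Hypercontractivity** [21]. If $Z,Z'$ are jointly normal, each standard, with correlation $\varrho$, and $f\ge0$, then $Ef(Z)f(Z')\le\|f(Z)\|_{1+|\varrho|}^2$.

Since $e^{t^2/2}\bar\Phi(t)$ is decreasing, for $s,t\ge0$ and $0<\gamma<1$ we have
$$
\bar\Phi(t+s)\le e^{-ts}\bar\Phi(t),\qquad \bar\Phi(t\sqrt{1-\gamma})\ge e^{\gamma t^2/2}\bar\Phi(t). \tag{5}
$$

The projection $\Pi$ is bounded in $L^p$ for $1<p<\infty$. Indeed, $\Pi f$ is Gaussian, so its moments are comparable, and
$$
\|\Pi f\|_2^2=E(f\,\Pi f)\le\|f\|_p\|\Pi f\|_{p/(p-1)}\lesssim\|f\|_p\|\Pi f\|_2 .
$$

**Lemma A.1.** *Let $g:\mathbb R^d\to[0,\infty)$ be convex and Lipschitz, with $g(0)=0$. Put $s=(1-\gamma)^{-1/2}$ and $\Gamma=Eg(sZ)-Eg(Z)$. Then $Eg(Z)\le2\Gamma/\gamma$. If $P\{g(Z)>y\}\le\bar\Phi(t)$ for some $y,t>0$, then*
$$
E\{g(Z)-y\}_+\le\Gamma/(e^{\gamma t^2/2}-1).
$$

*Proof.* Convexity gives $g(sz)\ge sg(z)\ge g(z)$. The first claim follows because $s-1\ge\gamma/2$.

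Fix $v\ge y$ and let $A=\{g\le v\}$. Suppose that $A\ne\mathbb R^d$, and write $P(Z\notin A)=\bar\Phi(t_1)$ and $P(sZ\notin A)=\bar\Phi(t_0)$. Then $t_1\ge t$. We claim that $t_0\le t_1/s$, which is the Landau–Shepp inequality [15].

The claim is clear if $t_0\le0$. Otherwise $A/s$ contains the centered ball of radius $t_0$, since a separating hyperplane would place it in a half-space of too small a measure. By convexity, $A=A/s+(s-1)A/s$ contains the $(s-1)t_0$-neighbourhood of $A/s$. Isoperimetry then gives $t_1\ge st_0$.

By (5), $P\{g(sZ)>v\}\ge e^{\gamma t^2/2}P\{g(Z)>v\}$, and this is trivial when $A=\mathbb R^d$. Finally,
$$
\Gamma=\int_0^\infty\big[P\{g(sZ)>v\}-P\{g(Z)>v\}\big]\,dv
$$
has a nonnegative integrand. Restricting the integral to $v\ge y$ proves the second claim. ∎

### A.2 Proof of Lemma 2.1

For $u\in\mathcal H$ put $\xi(u)=\sum_\nu\langle u,e_\nu\rangle\xi_\nu$, so that $\xi(C^{1/2}\theta)=\langle X,\theta\rangle$. Define a bounded self-adjoint operator by $\langle\widetilde Hu,v\rangle=E\{\Delta\,\xi(u)\xi(v)\}$. Then $H=C^{1/2}\widetilde HC^{1/2}$. As $C^{1/2}$ is injective with dense range, $\widetilde H$, $H$ and $M^{cc}$ have the same rank.

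For a unit vector $u$, write $X=X_u+\xi(u)C^{1/2}u$, where $X_u$ is independent of $\xi(u)$. The function $f(z)=G(X_u+zC^{1/2}u)$ is convex. Two integrations by parts give
$$
\langle\widetilde Hu,u\rangle=\operatorname{Cov}\{G(X),\xi(u)^2\}=E\int\phi\,df'\ge0 .
$$

If this is zero, then $f$ is almost surely affine. Its slope does not depend on $X_u$, because the functions $f$ for two values of $X_u$ have a bounded difference by A3. Thus $G(X)=G(X_u)+c\,\xi(u)$ for a constant $c$, and $\Delta$ does not depend on $\xi(u)$. Expand $\Delta$ in Hermite polynomials, using a basis adapted to $\ker\widetilde H$ and its orthogonal complement. No variable from the kernel appears, so $\Delta$ is a function of the variables $\xi(v)$ with $v\in\operatorname{Range}\widetilde H$.

The derivative of $G$ in the direction $C^{1/2}v$ is bounded by $\|C^{1/2}v\|$. One integration by parts therefore gives $|\langle\widetilde Hu,v\rangle|\le\|u\|\,\|C^{1/2}v\|$. By the Riesz representation theorem, $\widetilde Hu=C^{1/2}\theta$ for some $\theta\in\mathcal H$. Hence $q\le\operatorname{rank}\widetilde H$.

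Conversely, suppose that $\Delta$ is a function of $\langle X,\theta_1\rangle,\dots,\langle X,\theta_q\rangle$, and let $u$ be orthogonal to every $C^{1/2}\theta_i$. Independence gives $\langle\widetilde Hu,v\rangle=\langle u,v\rangle E\Delta=0$ for all $v$. Hence $\operatorname{rank}\widetilde H\le q$. ∎

### A.3 Proof of Lemma 2.2

In this proof, constants depend only on $p$ and $K$.

*Step 1: reduction to a nonnegative function.* Let $F_d(x)=E\{G(X)\mid(\xi_1,\dots,\xi_d)=x\}$. This function is convex, and
$$
\Gamma(d,\gamma)=EF_d\{(1-\gamma)^{-1/2}Z\}-EF_d(Z).
$$
The right side is unchanged if an affine function is subtracted from $F_d$.

By A3, $G(X)$ is $\sqrt{\lambda_j}$-Lipschitz in the scores with index greater than $d_j$. Gaussian concentration, applied conditionally on the first $d_1$ scores, gives $\|G(X)-F_{d_1}\|_p\lesssim r$.

Let $g$ be $F_{d_1}$ minus a supporting affine function at the origin. Then $g\ge0$ and $g(0)=0$. For every $j$, the function $g$ is $2\sqrt{\lambda_j}$-Lipschitz in the coordinates with index greater than $d_j$. The boundedness of $\Pi$ and Lemma A.1 give
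$$
\|\Delta\|_p\lesssim r+\|g\|_p,\qquad Eg\le2Kr. \tag{6}
$$

*Step 2: a recursion over levels.* For $j\ge8$ define $t_j$ by $\bar\Phi(t_j)=2^{2-j/2}$. Then $t_j>0$, and $t_j^2\ge2c_*j$ for an absolute constant $c_*>0$. Put
$$
z_0=r\max\{2K,\ p\sqrt{2/c_*}\},\qquad z_j=2^jz_0,\qquad y_j=2^{j/2}z_0,\qquad A_j=E(g-z_j)_+ .
$$
Let $m_j=E(g\mid\xi_1,\dots,\xi_{d_j})$, and let $P_j$ denote conditional probability given the same scores.

On the event $\{m_j\le y_j\}$, Markov's inequality gives $P_j(g>v)\le2^{-j/2}\le\bar\Phi(t_j)$ for all $v\ge z_j$. Apply isoperimetry in the remaining coordinates, followed by (5). For $v\ge z_j$ this yields
$$
P_j(g>v+z_j)\le\exp\Big(-\frac{t_jz_j}{2\sqrt{\lambda_j}}\Big)P_j(g>v)\le2^{-p}P_j(g>v).
$$
The last inequality holds because $t_jz_j/(2\sqrt{\lambda_j})\ge\sqrt{c_*/2}\,z_0/r\ge p$. If no coordinates remain, all these probabilities are zero.

Integrate over $v\ge z_j$. On the event $\{m_j>y_j\}$ use instead the bound $(g-z_{j+1})_+\le g$. We obtain
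$$
A_{j+1}\le2^{-p}A_j+Q_j,\qquad Q_j=E\big[m_j1\{m_j>y_j\}\big]. \tag{7}
$$

*Step 3: the term $Q_j$.* If $d_j=0$, and in particular if $j>J$, then $m_j=Eg\le z_0$ and $Q_j=0$.

Otherwise write $m_j=g_j+a_j$, where $a_j$ is a supporting affine function of the convex function $m_j$ at the origin. Then $g_j\ge0$, $g_j(0)=0$, and $g_j$ differs from $F_{d_j}$ by an affine function. Since $Ea_j=m_j(0)\ge0$, we have $Eg_j\le Em_j\le z_0$. Thus $P(g_j>y_j/4)\le\bar\Phi(t_j)$, and Lemma A.1 applies to $g_j$.

Since $a_j\le m_j$ and $m_j\ge0$, we also have $E(a_j)_+\le z_0$. The Gaussian variable $a_j$ therefore has mean in $[0,z_0]$ and standard deviation at most $\sqrt{2\pi}\,z_0$. For an absolute constant $c>0$, it follows that
$$
Q_j\le2E(g_j-y_j/4)_++2E(a_j-y_j/4)_+\lesssim\frac{\Gamma(d_j,\gamma_j)}{\exp(c_*j\gamma_j)-1}+z_0\exp(-c2^j). \tag{8}
$$

*Step 4: summation.* Put $S_j=z_j^{p-1}A_j$. By (7), $S_{j+1}\le S_j/2+2^{p-1}z_j^{p-1}Q_j$. Iterating gives
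$$
\sum_{j\ge8}S_j\le2S_8+2^p\sum_{j\ge8}z_j^{p-1}Q_j,\qquad S_8\lesssim r^p .
$$
If $z_{j+1}<g\le z_{j+2}$, then $g^p\le4^pz_j^{p-1}(g-z_j)_+$. Hence $Eg^p\le z_9^p+4^p\sum_{j\ge8}S_j$. The last term in (8) contributes $O(r^p)$ to this sum. Together with (6), this proves (4). ∎

### A.4 Proof of Theorem 3.1

*Upper bound.* Since $L^p$ norms increase with $p$, we may assume $p\ge p_*$. Take $r=\delta^{2k/(2k+1)}$, so that $r^{p_*}=\delta$. By A1, $d_j\le\lambda_j^{-1/(2k)}$, and so $\tau_{d_j}\le\delta\lambda_j^{-1/(4k)}$. In particular, $\tau_{d_1}\le r$.

Take all $\gamma_j$ equal to $\gamma$. By (2), Lemma 2.2 applies with $K=1$ when $\gamma$ is small. Letting $\gamma\to0$ and using $2^jr=(\lambda_j/j)^{1/2}$, we get
$$
\|\Delta\|_p^p\lesssim r^p+\sum_{j\le J}(2^jr)^{p-1}\frac{\tau_{d_j}}{j}\le r^p+\delta\sum_{j\le J}j^{-(p+1)/2}\lambda_j^{(p-p_*)/2}.
$$
For $p=p_*$ the last sum is bounded. For $p>p_*$ it is $O(J^{-(p+1)/2})$, because $\lambda_j\le4^{j-J}$. As $J\asymp\log(1/\delta)$, both upper bounds follow.

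*Lower bound.* First take $G(x)=|\langle x,e_d\rangle|$ with $d=\lceil\delta^{-2/(2k+1)}\rceil$. Then $\tau(G)=\{2\mu_d/(\pi d)\}^{1/2}\le\delta$, and $\|\Delta\|_p\asymp\sqrt{\mu_d}\asymp\delta^{2k/(2k+1)}$.

For $p>p_*$, take $G(X)=\sqrt{\mu_1}(|\xi_1|-t)_+$, where $t>0$ satisfies $2\phi(t)=\delta$. Then $\tau(G)=\tau_1=2\sqrt{\mu_1}\phi(t)\le\delta$, and $EG(X)^p\asymp\phi(t)t^{-p-1}$. Since $G$ is even, $\Pi G(X)=EG(X)\lesssim\delta$, which is negligible relative to $\|G(X)\|_p$. As $t^2\asymp\log(1/\delta)$, this gives the stated order. ∎

### A.5 Proof of Theorem 3.2

*Step 1: the estimated covariance.* Put
$$
D_j=C(C+\lambda_j)^{-1},\qquad R_j=(C+\lambda_j)^{-1/2}(\widehat C-C)(C+\lambda_j)^{-1/2}.
$$
By A1 and comparison with integrals, $\operatorname{tr}D_j\lesssim\lambda_j^{-1/(2k)}$ and $\|D_j\|_{HS}^2\le2\lambda_j^{-1/(2k)}$.

The operator $R_j$ is a centered average of independent copies of $W\otimes W$, where $W$ is Gaussian with covariance $D_j$. Since $E\|W\|^4\le3(\operatorname{tr}D_j)^2$,
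$$
\sum_{j\le J}E\{\|R_j\|_{HS}^2+(\operatorname{tr}R_j)^2\}\lesssim n^{-1}r_n^{-2/k}=n^{(1-2k)/(2k+1)}\to0 .
$$
With probability tending to one, therefore, $\|R_j\|_{HS}\le1/2$ and $|\operatorname{tr}R_j|\le1/2$ for all $j\le J$. From now on we condition on a first half-sample for which these bounds hold.

*Step 2: the weight.* The leverage $h_j(X)$ is the quadratic form in the scores with operator $B_j=D_j^{1/2}(I+R_j)^{-1}D_j^{1/2}$. We have
$$
\tfrac23D_j\preceq B_j\preceq2D_j,\qquad\|8\gamma_jB_j\|_{HS}\le\tfrac14,
$$
and
$$
|\bar h_j-\operatorname{tr}B_j|=|\operatorname{tr}\{R_j(I+R_j)^{-1}\}|\le|\operatorname{tr}R_j|+2\|R_j\|_{HS}^2\le1 .
$$
Jensen's inequality gives $Ew_j(X)\ge1/2$. Diagonalizing $B_j$, and using $\log Ee^{a(Z^2-1)}\le2a^2$ for $0\le a\le1/4$, gives $Ew_j(X)^4\lesssim1$. Also $\sum_jb_j\lesssim1$, because $x_{j+1}/x_j\ge2^{1/(2k)}$. Hence $\|w(X)\|_4\lesssim1$.

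Under the law with density $w_j/Ew_j$, the predictor is centered Gaussian with covariance $C^{1/2}(I-4\gamma_jB_j)^{-1}C^{1/2}$. The operator $D_j$ dominates one half of the projection onto $e_1,\dots,e_{d_j}$, so $4B_j$ dominates that projection. The reweighted predictor is thus distributed as $X^{d_j,\gamma_j}$ plus an independent centered Gaussian element. For every continuous convex $f$ of polynomial growth, Jensen's inequality now gives
$$
\operatorname{Cov}\{f(X),w_j(X)\}\ge\tfrac12\{Ef(X^{d_j,\gamma_j})-Ef(X)\}\ge0. \tag{9}
$$

Taking $f=G$ yields
$$
\operatorname{Cov}\{G(X),w(X)\}\ge\Lambda_n/2,\qquad\Lambda_n=\sum_{j\le J}b_j\Gamma(d_j,\gamma_j). \tag{10}
$$
Next take $f(X)=\sum_{\nu\le d_1}\xi_\nu^2$. As $b_1\ge1$, (9) gives $\operatorname{Cov}\{f(X),w(X)\}\ge d_1\gamma_1/2$. Since $\operatorname{Var}f(X)=2d_1$, the Cauchy–Schwarz inequality and A1 give $\operatorname{Var}w(X)\ge d_1\gamma_1^2/8\gtrsim1$ for large $n$.

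*Step 3: the statistic.* Define $U_i^0$ as $U_i$, with expectations in place of the two sample averages. Then
$$
\sum_iU_i=\sum_iU_i^0+O_p(1),\qquad\sum_i(U_i-U_i^0)^2=O_p(1).
$$
The function $G-\langle\cdot,\hat\beta\rangle$ is 2-Lipschitz, so its centered moments of every fixed order are bounded. Together with A2, Step 2 and Hölder's inequality, this gives
$$
E|U_i^0|^3\lesssim1,\qquad\operatorname{Var}U_i^0\ge c_0\operatorname{Var}w(X)\gtrsim1 .
$$
Since $w$ is even, it is uncorrelated with linear functionals of $X$. Thus $EU_i^0=\operatorname{Cov}\{G(X),w(X)\}$.

Under $H_0$ this mean is zero. Lyapunov's central limit theorem and the law of large numbers then prove part 1. In general, (10) shows that $T_n\to\infty$ in probability whenever $\sqrt n\,\Lambda_n\to\infty$.

*Step 4: the rate.* By passing to subsequences, it remains to show that $\Lambda_n=O(n^{-1/2})$ implies $\|\Delta\|_p=O(\rho_{n,p})$. We may assume $p\ge p_*$. Since $\gamma_1r_n\asymp n^{-1/2}$ and $b_1\ge1$, Lemma 2.2 applies with a fixed $K$.

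Put $\kappa=(2k+1/2)(p-1)$. The definition of $x_j$ gives
$$
2^jr_n=x_j^{2k}j^{-2k-1/2}. \tag{11}
$$
The coefficient of $\Gamma(d_j,\gamma_j)$ in (4) is therefore
$$
v_j=j^{-\kappa}\,\frac{x_j^{2k(p-1)}}{\exp(c_*x_j/100)-1}.
$$

If $p=p_*$, then $2k(p-1)=1$ and $\kappa=1+1/(4k)$, so $v_j\lesssim b_j$. Hence $\|\Delta\|_p^p=O(r_n^p+\Lambda_n)=O(r_n^p)$.

If $p>p_*$, then $v_j\lesssim j^{-\kappa}e^{-c|\log x_j|}$ for some $c>0$. Taking logarithms in (11) gives $\log n\lesssim j(1+|\log x_j|)$. It follows that
$$
v_j\lesssim(\log n)^{-\kappa}(1+|\log x_j|)^{\kappa}e^{-c|\log x_j|}\lesssim(\log n)^{-\kappa}b_j .
$$
Hence $\|\Delta\|_p^p=O\{r_n^p+n^{-1/2}(\log n)^{-\kappa}\}=O(\rho_{n,p}^p)$. ∎

### A.6 Proof of Theorem 3.3

Write $\xi=(\xi_1,\dots,\xi_d)$. If $F$ is $\sqrt{\mu_d}$-Lipschitz on $\mathbb R^d$, then $G(X)=F(\xi)$ defines a 1-Lipschitz functional, which is convex when $F$ is. For a prior on $F$, the chi-squared divergence of the mixture from the model $G=0$ satisfies
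$$
1+\chi^2=E_{F,F'}\big\{E_\xi e^{F(\xi)F'(\xi)}\big\}^n, \tag{12}
$$
where $F$ and $F'$ are independent draws. The total variation distance is at most $\sqrt{\chi^2}/2$. For part 1, it thus suffices to make $\chi^2$ arbitrarily small with a prior under which $\|\Delta\|_p\ge c\rho_{n,p}$ with probability $1-o(1)$.

Below, $\zeta>0$ is a small constant. If $u$ is a unit vector and $u'$ is uniform on the unit sphere of $\mathbb R^d$, then $\varrho=u^{\top}u'$ is symmetric. Its even moments are at most those of $N(0,1/d)$.

**Part 1 for $p\le p_*$.** Let $d=\lceil n^{1/(2k+1)}\rceil$ and $L=\zeta r_n$, so that $L\le\sqrt{\mu_d}$ for small $\zeta$. Take
$$
F(\xi)=L\big(|u^{\top}\xi|-\sqrt{2/\pi}\big)
$$
with $u$ uniform on the sphere. Then $\Delta=F$, $q=1$ and $\|\Delta\|_p\asymp\zeta r_n$.

The Hermite expansion of $|z|-\sqrt{2/\pi}$ has only even terms of degree at least two. Using $e^y\le1+y+y^2e^{|y|}$, we obtain $E_\xi e^{FF'}\le1+L^2\varrho^2+O(L^4)$. Now $nL^2/d\le\zeta^2$, and $nL^4\to0$ because $k>1/2$. By (12),
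$$
1+\chi^2\le(1-2\zeta^2)^{-1/2}+o(1).
$$

**Part 1 for $p>p_*$.** Put $d=\lceil\log^2n\rceil$, $L=\sqrt{\mu_d}$ and $\omega=n^{-3}$. Define $t$ by $P(|Z|>t)=\omega$. Then
$$
t\asymp\sqrt{\log n},\qquad L/t\asymp(\log n)^{-2k-1/2},\qquad dL^2\to0 .
$$
Let $\psi(z)=(|z|-t)_+$, and take
$$
F(\xi)=L\max_{i\le N}\psi(u_i^{\top}\xi),\qquad N=\Big\lceil\frac{\zeta t}{L\omega\sqrt n}\Big\rceil,
$$
where the $u_i$ are independent and uniform on the sphere. This function is even, convex and $L$-Lipschitz, and $q\le d$. Also $N\omega\to0$.

*An overlap bound.* Suppose that $f\ge0$ and $\|f(Z)\|_b\le A\omega^{1/b}$ for $1\le b\le2$. Fix a unit vector $u$. By hypercontractivity and the inequality $2/(1+|\varrho|)\ge2-2|\varrho|$,
$$
E_{u'}E_\xi\, f(u^{\top}\xi)f(u'^{\top}\xi)\le A^2\omega^2Ee^{6|\varrho|\log n}\le2A^2\omega^2e^{18\log^2n/d}\le2e^{18}A^2\omega^2. \tag{13}
$$

*Separation.* Each event $\{|u_i^{\top}\xi|>t+1/t\}$ has probability of order $\omega$. Apply (13) to $f(z)=1\{|z|>t\}$. It shows that the sum of the probabilities of the pairwise intersections of these events has prior mean $O(N^2\omega^2)=o(N\omega)$.

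By the inequalities of Markov and Bonferroni, $P_\xi(F>L/t)\gtrsim N\omega$ with prior probability $1-o(1)$. In that case,
$$
\|F\|_p^p\gtrsim(L/t)^pN\omega\ge\zeta(L/t)^{p-1}n^{-1/2}\asymp\zeta\rho_{n,p}^p .
$$
Since $F$ is even, $\Pi F=E_\xi F\le NL\,E\psi(Z)\lesssim NL\omega/t=o(\rho_{n,p})$. Hence $\|\Delta\|_p\gtrsim\zeta^{1/p}\rho_{n,p}$.

*Divergence.* For a unit vector $v$, put
$$
K_F(v)=E_\xi\big[\exp\{LF(\xi)\psi(v^{\top}\xi)\}-1\big]\ge0 .
$$
Let $u_j'$ be the directions that define $F'$. Bounding a maximum by a sum gives $E_\xi e^{FF'}\le1+\sum_{j\le N}K_F(u_j')$.

We have $F(\xi)\le L|\xi|$ and $\psi(v^\top\xi)\le|\xi|$, and $\psi(v^{\top}\xi)$ is nonzero with probability $\omega$. By the Cauchy–Schwarz inequality, for large $n$ and all $F$ and $v$,
$$
K_F(v)\le(1-4L^2)^{-d/4}\sqrt\omega\le1/n .
$$
The $u_j'$ are independent, and $e^y\le1+2y$ on $[0,1]$. With $v$ uniform on the sphere, it follows that
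$$
E_{F'}\{E_\xi e^{FF'}\}^n\le\{E_ve^{nK_F(v)}\}^N\le\exp\{2nN\,E_vK_F(v)\}. \tag{14}
$$

To bound the last mean, let $f=\psi\exp(L^2\psi^2/2)$. Then $\exp\{L^2\psi(z)\psi(z')\}-1\le L^2f(z)f(z')$. For $1\le b\le2$ and $L^2\le1/2$,
$$
Ef(Z)^b\le2\phi(t)\int_0^\infty y^be^{-ty}\,dy\lesssim\omega t^{-b}.
$$
Thus (13) holds with $A\lesssim1/t$. Bounding the maximum in $F$ by a sum gives $E_vK_F(v)\lesssim NL^2\omega^2/t^2$ for every $F$. The exponent in (14) is therefore $O(nN^2L^2\omega^2/t^2)=O(\zeta^2)$. By (12), $\chi^2\le e^{O(\zeta^2)}-1$, which completes part 1.

**Part 2.** Fix an integer $d>3/s$ and put $m=\lceil n^{3/d}\rceil$. Constants may now depend on $d$. Divide $[0,1]^d$ into $m^d$ equal cubes, and let $\psi_i$ be $\sqrt{\mu_d}$ times the distance to the complement of cube $i$. Take $F=\sum_i\sigma_i\psi_i$ with independent symmetric signs $\sigma_i$.

This function is $\sqrt{\mu_d}$-Lipschitz, and $\|F\|_1\asymp1/m$. Also $E_\sigma\|\Pi F\|_2^2=\sum_i\|\Pi\psi_i\|_2^2\lesssim m^{-2-d}$. Thus $\|\Delta\|_1\ge n^{-s}$ with prior probability $1-o(1)$.

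With probability $1-O(n^2/m^d)=1-o(1)$, no cube contains the score vectors of two observations. Given such predictors, the signs attached to the observations are independent. The mixture is therefore within total variation distance $o(1)$ of the null model with $G=0$ and error $Z+\sigma\sum_i\psi_i(\xi)$, where the sign $\sigma$ is drawn afresh for each observation. This error satisfies A2 for large $n$, which proves the claim. ∎
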